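# The query complexity of cost recovery with prior beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning has many solutions, and a natural way to choose one is to take the cost closest to a prior belief. Junca and Leiva (2025) study this projection and a relaxation of it with regularization weight $\alpha$. We determine, up to logarithmic factors, how many queries to a generative model are needed to recover the selected cost.

With $S$ states, $A$ actions and effective horizon $H$, estimating the projection to accuracy $\epsilon$ takes $\widetilde\Theta(S^3A^3H^2/\epsilon^4)$ queries. The lower bound holds for a single coordinate, for adaptive learners, and with the expert known exactly. The entire set of feasible costs can be estimated with $\widetilde O(S^2AH^2/\epsilon^2)$ queries, so the selected point is polynomially harder to learn than the set that contains it. For the relaxation, when $H\ge 6\log_2 S$, the complexity is
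$$\widetilde\Theta\big(SA\,\epsilon^{-4}\min\{S^2A^2H^2,\ SAH/\alpha,\ H/\alpha^2\}\big).$$
We also find the dependence on the quality of the prior and the rate for deterministic experts. If costs are not confined to a box, order $\epsilon^{-2}$ queries suffice for the projection.

## 1 Introduction

An agent acting under uncertainty is usually described by a Markov decision process (MDP), and its behavior is derived from a cost function. The behavior is often easier to observe than the cost. A store keeps records of its orders, for example, but not of the penalty its manager attaches to unsold stock. Inverse reinforcement learning (IRL) works backwards from the records to the penalty. Many costs explain the same behavior (Ng and Russell, 2000), so the records alone cannot determine it.

One response is to estimate all of these costs. Metelli et al. (2023) show that the feasible set is Lipschitz in the transition law. They prove that estimating it in Hausdorff distance takes $\widetilde\Theta(H^3S^2A/\epsilon^2)$ queries in time-inhomogeneous finite-horizon MDPs. Rates of order $\epsilon^{-2}$ also hold for estimating reward mappings (Zhao et al., 2023) and for testing given rewards (Lazzati et al., 2024).

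A second response, standard in inverse optimization (Ahuja and Orlin, 2001), is to select the feasible cost nearest to a prior guess. Junca and Leiva (2025) take this route after noting how poorly feasible-set estimation scales. They relax the projection to allow suboptimal experts and solve the relaxation by stochastic mirror descent, building on Jin and Sidford (2020) and Kamoutsi et al. (2021). Their guarantee concerns the duality gap. Through strong convexity, it recovers the cost vector to accuracy $\epsilon$ with order $\epsilon^{-4}$ queries.

One might expect this to be loose. A point seems easier to learn than a set, and fast rates are available when the policy is regularized (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026). On the other hand, projections onto general convex sets are only Hölder continuous in the set, with exponent $1/2$ (Attouch and Wets, 1993). We know of no earlier work that decides whether this instability occurs for the feasible sets of MDPs, or that gives a query lower bound for the selected cost.

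**Contribution.** We show that the exponent four cannot be improved, and we determine the dependence on the other parameters up to logarithms (Theorem 1). For the projection, in the worst case over priors and for small $\epsilon$, the results are as follows.

| Quantity estimated | Transition queries |
|---|---|
| The whole feasible set | $\widetilde O(S^2AH^2/\epsilon^2)$ |
| The projection, or one coordinate of it | $\widetilde\Theta(S^3A^3H^2/\epsilon^4)$ |
| The same, for a deterministic expert | $\widetilde\Theta(S^3AH^2/\epsilon^4)$ |
| The projection without the box constraint | $O(S^3A^3H^2/\epsilon^2)$ |

The first row is the argument of Metelli et al. (2023), adapted to discounting. Our lower bound borrows self-loops from Azar et al. (2013) and a routing tree from Jaksch et al. (2010). Its new ingredient is a prior whose errors all press on one of many nearly parallel Bellman constraints.

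The matching algorithm combines the local-norm analysis of Jin and Sidford (2020), the total-variance idea of Azar et al. (2013), and a quadratic surrogate loss in the spirit of van Erven and Koolen (2016).

### 1.1 Notation

We write $d=SA$ and index state-action pairs by $i=(s,a)$. The norm $\|\cdot\|$ is Euclidean, $e^s$ and $e^i$ are basis vectors, and $x(G)=\sum_{i\in G}x_i$. Inequalities, products, maxima and exponentials of vectors are componentwise. We set $\infty\cdot0=0$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms.

The projection onto $\mathbb B=[-1,1]^d$ is denoted by $\operatorname{clip}$. It satisfies
$$\|\operatorname{clip}y-\operatorname{clip}y'\|^2\le\langle \operatorname{clip}y-\operatorname{clip}y',\,y-y'\rangle. \tag{1}$$

## 2 Preliminaries and problem formulation

This section recalls the two inverse problems of Junca and Leiva (2025), defines the estimation task, and states the main result.

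### 2.1 Discounted MDPs

An MDP has transition laws $P_i=P(\cdot\mid s,a)$, an initial distribution $\nu_0>0$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and define the flow operator $T$ by
$$(Tx)(s)=H\Big(\sum_a x(s,a)-\gamma\sum_iP_i(s)x_i\Big),\qquad (T^\top u)(s,a)=H\big(u(s)-\gamma\langle P_{(s,a)},u\rangle\big).$$
Note that $T^\top\mathbf 1=\mathbf 1$.

We use two standard facts (Puterman, 1994). First, the normalized occupancy measures are the solutions of $T\mu=\nu_0$, $\mu\ge0$. They are probability vectors that charge every state. Second, if $c\ge T^\top u$ with equality at some action of every state, then $u$ is the normalized optimal value function of $c$. In that case
$$\|u\|_\infty\le\|c\|_\infty. \tag{2}$$

### 2.2 Inverse optimization with a prior

Let $\mu_E$ be the expert's occupancy measure and $E$ its support. The costs for which the expert is optimal form the cone
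$$\mathcal K=\{T^\top u+\sigma:\ u\in\mathbb R^S,\ \sigma\ge0,\ \sigma=0\text{ on }E\}.$$
The inverse-feasible set is $\Theta^{\rm inv}=\mathcal K\cap\mathbb B$. Given a prior $\hat c\in\mathbb B$, the two problems are
$$\min\big\{\|c-\hat c\|^2:\ c\in\Theta^{\rm inv}\big\} \tag{IRL-IO}$$
and, for $\alpha>0$,
$$\min_{c\in\mathbb B,\ u}\big\{\alpha\|c-\hat c\|^2+\langle\mu_E,c-T^\top u\rangle:\ c\ge T^\top u\big\}. \tag{IO-AL}$$

Each has a unique optimal cost. We denote it by $c_\alpha$, with the convention that **$\alpha=0$ refers to the projection (IRL-IO)**. Throughout, $\lambda=1/\alpha\in(0,\infty]$.

### 2.3 Our problem

Fix $0<R\le\sqrt d$. An *$R$-instance* is a tuple $(P,\nu_0,\mu_E,\hat c)$ in which $\hat c$ lies within Euclidean distance $R$ of $\Theta^{\rm inv}$. Since $0\in\Theta^{\rm inv}$, the choice $R=\sqrt d$ imposes no restriction.

The learner knows everything except $P$. It may adaptively query pairs $i$, receiving an independent draw from $P_i$ each time. Giving it $\mu_E$ only strengthens the lower bound. For $\alpha>0$, our algorithm also works from samples of $\mu_E$.

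**Definition 1.** A learner is *$\epsilon$-accurate* on an instance if its output $\bar c$ satisfies $\|\bar c-c_\alpha\|\le\epsilon$ with probability at least $3/4$. We write $N^*$ for the least worst-case expected number of queries among learners that are $\epsilon$-accurate on all $R$-instances.

Define
$$\epsilon_0=\min\{R,\lambda,\sqrt{2\lambda}\},\qquad M=\min\{\sqrt d\,R,\lambda\},\qquad W=H\min\{MH,\lambda\},$$
$$N=\frac{dMW}{\epsilon^4}=\frac d{\epsilon^4}\min\Big\{dR^2H^2,\ \frac{\sqrt d\,RH}{\alpha},\ \frac H{\alpha^2}\Big\}.$$
By Lemma 2 below, returning the prior achieves accuracy $\epsilon_0$ with no queries. The main theorem therefore covers all nontrivial accuracies, up to a constant factor.

**Theorem 1.** Let $S\ge48$, $A\ge3$ and $0<\epsilon\le10^{-4}\epsilon_0$. Assume $H\ge6$ if $\alpha=0$, and $H\ge6\log_2S$ if $\alpha>0$. Then
$$\Omega(N/\log S)\le N^*\le O(N\log N).$$
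For $\alpha=0$ the lower bound is $\Omega(N)$. If also $\epsilon\le1/5$, the same bounds hold for the sup norm and for one prescribed coordinate of $c_\alpha$.

This follows from Theorem 2 with $k=A$ and from Theorem 3.

For comparison, a duality gap of $\alpha\epsilon^2$ in the min-max problem of Junca and Leiva implies a cost error of at most $\epsilon$, by strong convexity. Their stated bound, which suppresses $H$, then reads
$$O\big(S^3A^2\epsilon^{-4}+d\log d\,\alpha^{-2}\epsilon^{-4}\big).$$
Take $R=\sqrt d$ in Theorem 1 and ignore logarithms and factors of $H$. The first term can then be removed, and the second is necessary for $\alpha\ge1/d$. For smaller $\alpha$ the complexity levels off at $d^3\epsilon^{-4}$.

## 3 The multiplier viewpoint

Both bounds depend on the size of the multiplier of the Bellman constraints. Centering it at the expert lets us treat the two problems together. Set
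$$\mathcal X=\{x\in\mathbb R^d:x\ge-\lambda\mu_E\},\qquad \mathcal L(c,u,x)=\|c-\hat c\|^2-\langle x,c-T^\top u\rangle.$$

**Lemma 1 (Optimality conditions).** For any $\hat c\in\mathbb R^d$, we have $c=c_\alpha$ if and only if there are $u$ and $x$ such that

- (K1) $x\in\mathcal X$ and $Tx=0$;
- (K2) $x$ minimizes $\langle\,\cdot\,,c-T^\top u\rangle$ over $\mathcal X$;
- (K3) $c=\operatorname{clip}(\hat c+x/2)$.

Moreover, the map $\hat c\mapsto c_\alpha$ is 1-Lipschitz.

*Proof.* Maximizing $\mathcal L$ over $\mathcal X$ gives (IRL-IO) when $\lambda=\infty$, and $\lambda$ times (IO-AL) otherwise. These are feasible convex quadratic programs with affine constraints and nonnegative objectives. Their solutions therefore exist and correspond to saddle points of $\mathcal L$. Conditions (K1)–(K3) are the saddle-point conditions.

Now take two priors $\hat c,\hat c'$ with corresponding triples. Conditions (K1) and (K2) give $\langle x-x',c-c'\rangle\le0$. Then (K3) and (1) give $\|c-c'\|^2\le\langle c-c',\hat c-\hat c'\rangle$. ∎

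**Lemma 2 (Size of the multiplier).** On an $R$-instance, any triple satisfying (K1)–(K3) has
$$\|u\|_\infty\le1,\qquad\|x\|_1\le4M,\qquad\|c-\hat c\|\le\epsilon_0.$$

*Proof.* By (K2), the slack $c-T^\top u$ is nonnegative and vanishes where $x>-\lambda\mu_E$. For $\lambda=\infty$ this includes $E$. For finite $\lambda$ it is the support of $\mu_E+x/\lambda$, which is an occupancy measure by (K1). In both cases (2) applies.

The projection $c_0$ is feasible for (IO-AL) with second term zero, so $\|c-\hat c\|\le R$. For finite $\lambda$, the vector $x/\lambda$ is a difference of probability vectors, so $\|x\|_1\le2\lambda$. By (K3), $\|c-\hat c\|_1\le\lambda$. Together with $\|c-\hat c\|_\infty\le2$, this gives $\|c-\hat c\|\le\epsilon_0$.

Finally, put $\omega=x-2(c-\hat c)$. By (K3), $\omega_i\ne0$ implies $c_i=\operatorname{sign}\omega_i$. Since $0\in\mathcal X$, we have $\langle x,c\rangle=\langle x,c-T^\top u\rangle\le0$. Hence
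$$\|\omega\|_1=\langle\omega,c\rangle\le2\|c-\hat c\|_1, \tag{3}$$
and $\|x\|_1\le4\|c-\hat c\|_1\le4\sqrt d\,R$. ∎

## 4 Lower bound

We now construct MDPs in which a multiplier of order $M$ sits on a single constraint. We also track how many actions the expert uses.

**Theorem 2.** Let $S\ge48$, $A\ge3$, $k\in\{1,\dots,A\}$, $0<R\le\sqrt{kS}$ and $0<\epsilon\le10^{-4}\epsilon_0$. Put $M_k=\min\{\sqrt{kS}\,R,\lambda\}$. Let $D=0$ if $\alpha=0$ and $D=\lfloor\log_2(S/4)\rfloor$ otherwise, and assume $H\ge6(D+1)$.

There is a family of $R$-instances with common $\nu_0$, $\hat c$ and $\mu_E$, whose expert uses at most $k$ actions per state, with the following property. Every learner that is $\epsilon$-accurate on the family makes
$$\Omega\Big(\frac{dM_kH}{\epsilon^4}\min\Big\{\frac{M_kH}{D+1},\lambda\Big\}\Big)$$
queries in expectation on one member. If $\epsilon\le1/5$, this holds even for estimating one fixed coordinate.

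A one-dimensional picture explains the construction. Two constraints with total multiplier $m$, whose slopes in a coordinate $y$ differ by $b$, produce the objective $y^2+m\max\{0,\beta-by\}$. Take $b=2\tau/m$. Raising the offset $\beta$ from $0$ to $2\tau^2/m$ moves the minimizer from $0$ to $\tau$. We hide such an offset among $\Omega(d)$ constraints.

### 4.1 The instances

**Parameters.** Set
$$\theta=\frac{1-\gamma}{\gamma},\qquad m=\frac{M_k}{100},\qquad q=\min\Big\{\frac1{2(D+1)},\frac{\lambda}{16mH}\Big\},$$
$$K=k\lfloor S/6\rfloor,\qquad K'=\lceil25\epsilon^2\rceil,\qquad \tau=\frac{5\epsilon}{\sqrt{K'}},\qquad h=2\tau K',\qquad b=\frac hm.$$
These satisfy
$$\theta\le\min\{1/5,\,2/H,\,q\},\qquad \tau\le1,\qquad kS\le7K,\qquad 8K'\le K,\qquad b\le1/6. \tag{4}$$
The first follows from $\theta=1/(H-1)$ and $q\ge3/H$. The second is immediate, and the third follows from $S\ge48$. For the fourth, either $K'=1$ and $K\ge8$, or $K'\le50\epsilon^2\le50\cdot10^{-8}\cdot7K$. For the last, use $h\le10\epsilon+50\epsilon^2$ and $M_k\ge\max\{\epsilon_0,\epsilon_0^2/2\}$.

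**Decision states.** There are $2^{\lfloor\log_2(S/4)\rfloor}>S/8$ *leaves*. If $\alpha>0$, they are the leaves of a complete binary tree of depth $D$, and $\nu_0$ puts mass $1/2$ on its root. If $\alpha=0$, each leaf is its own root. Otherwise $\nu_0$ is any positive distribution. The nodes are called *decision states*, and there are at most $S/2$ of them.

At a decision state the expert plays action 1. At an internal node, each other action is a *descent* to one child, and both children are covered. At a leaf, each other action is a *test*. Number all the tests $0,1,\dots,J$. Then $J\ge d/16$.

**Absorbing states.** All remaining states are absorbing under every action. On three disjoint groups of $\lfloor S/6\rfloor$ such states, choose sets of pairs $G^+$, $G^-$ and $Z$ of sizes $K$, $K$ and $K'$, with at most $k$ pairs per state. At an absorbing state the expert is uniform over the chosen pairs, or plays action 1 if there are none.

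Let $p^+,p^-,p^Z$ be the laws of the state of a uniformly random pair in $G^+,G^-,Z$. Put $\bar p=(p^++p^-)/2$.

**Transitions.** The base law $P^{(0)}$ is as follows.

| Action at a decision state $s$ | Next-state law |
|---|---|
| Expert's action | $2\theta p^++(1-2\theta)\bar p$ |
| Descent to $s'$ | $2\theta p^-+(1-2\theta)e^{s'}$ |
| Test $0$ | $2\theta p^-+(1-2\theta-q)e^s+q\bar p$ |
| Test $j\ge1$ | $2\theta p^-+(1-2\theta-q)e^s+(q-\theta b)\bar p+\theta b\,p^Z$ |

For $j\ge1$, obtain $P^{(j)}$ by adding $\theta b\tau(p^--p^+)$ to the law of test $j$. By (4), all of these are probability vectors, and every test gives each of $p^+$ and $p^-$ weight at least $q/4$. The expert never plays a test, so $\mu_E$ is the same in all instances. The common prior is defined in the next proof.

### 4.2 The selected costs

**Lemma 3.** There is a prior $\hat c\in\mathbb B$ with which every $P^{(j)}$ is an $R$-instance, and such that the restriction of $c_\alpha$ to $Z$ is zero under $P^{(0)}$ and has norm greater than $2\epsilon$ under each $P^{(j)}$, $j\ge1$.

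*Proof.* For each $j\ge0$ we build a triple satisfying (K1)–(K3) under $P^{(j)}$ for a prior $\hat c^{(j)}$. We then show that these priors are close. Put $(\tau_0,h_0)=(0,0)$ and $(\tau_j,h_j)=(\tau,h)$ for $j\ge1$.

*Values and costs.* Let $u^{(j)}$ equal $\pm1/2$ on the states of $G^\pm$, $\tau_j$ on the states of $Z$, and $0$ elsewhere. Let $c^{(j)}=1$ outside $E$. On $E$, let $c^{(j)}$ equal $-1$ at decision states and $u^{(j)}(s)$ at an absorbing state $s$.

Since $H\gamma\theta=1$, the vector $T^\top u^{(j)}$ takes these values:

- $u^{(j)}(s)$ at an absorbing state $s$;
- $-1$ on the expert's action at a decision state;
- $1$ on every descent and on tests $0$ and $j$;
- $1-b\tau_j$ on the other tests.

Thus the slack $c^{(j)}-T^\top u^{(j)}$ is nonnegative. It vanishes on $E$, on descents and on test $j$. In particular, $c^{(j)}\in\Theta^{\rm inv}$.

*The multiplier at decision states.* Put $r=\gamma(1-2\theta)=1-3/H$ and
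$$y_\ell=\gamma m(3\theta+q)\,r^{-(D+1-\ell)},\qquad 1\le\ell\le D+1.$$
Since $r^D\ge1/2$ and $\theta\le q$, we have $y_\ell\le8qm$.

Choose a path of descents from a root to the leaf of test $j$. Let $x^{(j)}$ equal $m$ on test $j$, $y_\ell$ on the $\ell$-th descent of the path, and $-y_1$ on the expert's action at that root. Set it to zero on all other pairs at decision states. The identities
$$y_{\ell+1}=ry_\ell,\qquad m-\gamma(1-2\theta-q)m=y_{D+1}$$
show that $Tx^{(j)}=0$ at every decision state. This includes the case $D=0$.

*The multiplier at absorbing states.* At an absorbing state, $Tx=0$ says that the mass of $x$ equals $1/\theta$ times the inflow from decision states. This inflow is a linear combination of $p^+,p^-,p^Z$. We can therefore complete $x^{(j)}$ so that $Tx^{(j)}=0$, with $x^{(j)}$ constant on each of $G^+,G^-,Z$ and zero on the other absorbing pairs. This gives $x^{(j)}(Z)=h_j$, so $x^{(j)}=2\tau_j$ on $Z$.

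Let $Y=m+y_1+\dots+y_D$. Then $Y+y_1\le m+8(D+1)qm\le5m$. The vector $x^{(j)}$ is orthogonal to $T^\top\mathbf 1$ and to $T^\top u^{(j)}$, so
$$\begin{aligned}x^{(j)}(G^+)+x^{(j)}(G^-)&=-(Y-y_1)-h_j,\\ x^{(j)}(G^+)-x^{(j)}(G^-)&=-2(Y+y_1)-2\tau_jh_j.\end{aligned} \tag{5}$$

*Conditions (K1) and (K2).* We have $x^{(j)}\ge0$ outside $E$, which proves (K1) for $\alpha=0$.

For $\alpha>0$, put $\mu=x^{(j)}+\lambda\mu_E$. On the expert's action at the root, $\lambda\mu_E\ge\lambda/(2H)\ge8qm\ge y_1$. Hence $\mu\ge0$ at decision states. The equation $T\mu=\lambda\nu_0$ then gives each absorbing state positive mass. That mass is split equally among the expert's actions there, so $\mu\ge0$ and (K1) holds.

The slack is nonnegative and vanishes on $E$, so its inner product with any point of $\mathcal X$ is nonnegative. Its inner product with $x^{(j)}$ is zero. This proves (K2).

*Condition (K3).* Define $\hat c^{(j)}=c^{(j)}-x^{(j)}/2$ at absorbing states and $\hat c^{(j)}=c^{(j)}$ at decision states. At decision states, $c^{(j)}_i=\operatorname{sign}x^{(j)}_i$ whenever $x^{(j)}_i\neq0$. Hence (K3) holds, and $c^{(j)}$ is the selected cost for $(P^{(j)},\hat c^{(j)})$.

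*The common prior.* Take $\hat c=\hat c^{(0)}$. By (5),
$$|x^{(0)}(G^+)|+|x^{(0)}(G^-)|=2(Y+y_1)\le10m.$$
So $\hat c$ differs from $c^{(0)}$ only on $G^\pm$, by at most $5m/K\le7/20$ per coordinate. Thus $\hat c\in\mathbb B$. Also
$$\|\hat c-c^{(j)}\|\le \frac{5m}{\sqrt K}+5\epsilon\le\frac{\sqrt7}{20}R+5\epsilon\le R,$$
so every instance is an $R$-instance.

For $j\ge1$, the priors $\hat c^{(j)}$ and $\hat c$ differ only on $G^\pm$. By (5) and (4),
$$\|\hat c^{(j)}-\hat c\|^2=\frac{(h/2+\tau h)^2+(h/2-\tau h)^2}{4K}\le\frac{5h^2}{8K}=\frac{125\,\epsilon^2K'}{2K}<9\epsilon^2.$$
By Lemma 1, the selected cost for $(P^{(j)},\hat c)$ is at distance less than $3\epsilon$ from $c^{(j)}$. The restriction of $c^{(j)}$ to $Z$ has norm $5\epsilon$, and that of $c^{(0)}$ is zero. ∎

### 4.3 Counting queries

*Proof of Theorem 2.* We may assume that the expected number of queries is finite on every member of the family. Let $\mathcal E$ be the event that the output, restricted to $Z$, has norm at most $\epsilon$. By Lemma 3, it has probability at least $3/4$ under $P^{(0)}$ and at most $1/4$ under each $P^{(j)}$, $j\ge1$. When $\epsilon\le1/5$, the set $Z$ is a single coordinate.

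We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). For an adaptive learner that makes $n_i$ queries to pair $i$ and stops almost surely,
$$\sum_i\mathbb E_P[n_i]\,\mathrm{KL}(P_i\|P_i')\ge\mathrm{kl}\big(\mathbb P_P(\mathcal E),\mathbb P_{P'}(\mathcal E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. For $P=P^{(0)}$ and $P'=P^{(j)}$, the right side is at least $\mathrm{kl}(3/4,1/4)>1/2$.

These two laws differ only at test $j$. Bounding relative entropy by the $\chi^2$ divergence, and using $b\tau=50\epsilon^2/m$,
$$\mathrm{KL}\big(P^{(0)}_j\,\|\,P^{(j)}_j\big)\le\frac{2(\theta b\tau)^2}{q/4}\le\frac{8\cdot10^4\,\epsilon^4}{qm^2H^2}.$$
So under $P^{(0)}$, each of the $J\ge d/16$ tests $j\ge1$ is queried $\Omega(qm^2H^2/\epsilon^4)$ times in expectation. Substituting $q$ and $m$ completes the proof. ∎

## 5 Algorithm

We match the lower bound with two changes to stochastic mirror descent. First, the algorithm updates the centered multiplier $x$, whose norm stays bounded as $\alpha\to0$. Second, the value player pays a quadratic penalty that cancels the variance it causes in the multiplier's updates.

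The algorithm receives a probability vector $\tilde\mu$ that estimates $\mu_E$. For $\alpha>0$, put $\zeta=\lambda\|\tilde\mu-\mu_E\|_1$. For $\alpha=0$, we require only that $\tilde\mu$ have support $E$, and we put $\zeta=0$. Define
$$\mathcal Z=\{z=(z^+,z^-,z^0)\in\mathbb R_+^{d}\times\mathbb R_+^d\times\mathbb R_+:\ \|z\|_1=4M,\ z^-\le\lambda\tilde\mu\}.$$
Let $\Pi_{\mathcal Z}$ denote projection in the divergence $B(z\|z')=\sum\big(z\log(z/z')-z+z'\big)$. For $v\in\mathbb R^S$, write $\Delta_v(s,s')=H(v(s)-\gamma v(s'))$.

**Algorithm 1.** The parameters are $\kappa>0$ and the number of iterations $n$. Set $\eta=\kappa/(2d)$, and let $z_1$ be the projection of the uniform vector of mass $4M$. For $t=1,\dots,n$:

1. Set $x_t=z_t^+-z_t^-$ and $c_t=\operatorname{clip}(\hat c+x_t/2)$.
2. Let $v_t$ be the mean of the density on $[0,3]^S$ proportional to $\exp(-\kappa\sum_{j<t}\ell_j(v))$.
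3. Draw a coordinate from $z_t/(4M)$. If it is $z^\pm(s,a)$, query $s'\sim P_{(s,a)}$ and set $\ell_t(v)=\pm\Delta_v(s,s')+\kappa\Delta_v(s,s')^2$. If it is $z^0$, set $\ell_t=0$.
4. Draw $i=(s,a)$ uniformly, query a fresh $s'\sim P_i$, and set $g_t=d\,\big(c_t(i)+1-\Delta_{v_t}(s,s')\big)e^i$.
5. Set $z_{t+1}=\Pi_{\mathcal Z}\big(z_t^+\exp(-\eta g_t),\ z_t^-\exp(\eta g_t),\ z_t^0\big)$.

Return $\bar c=\frac1n\sum_tc_t$.

**Theorem 3.** Consider any $R$-instance and any $0<\epsilon\le\epsilon_0$, and suppose $\mathbb E\zeta\le\epsilon^2/(60H)$. With $\kappa=\epsilon^2/(2500W)$ and a suitable $n=O(N\log(2+N))$, Algorithm 1 satisfies $\mathbb E\|\bar c-c_\alpha\|^2\le\epsilon^2/4$. It is therefore $\epsilon$-accurate, and it makes at most $2n$ transition queries.

The proof is in Appendix A.1. The choice $\tilde\mu=\mu_E$ gives the upper bound in Theorem 1. For $\alpha>0$, the empirical distribution of $n_E=O(dH^2/(\alpha^2\epsilon^4))$ expert samples also suffices, since its expected $\ell_1$ error is at most $\sqrt{d/n_E}$. We have not optimized this number or the running time.

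## 6 Comparisons

In this section $\alpha=0$. We compare the projection with three related tasks. Each uses the empirical transition law $\tilde P$ obtained from $n_i$ queries to pair $i$. Let $\tilde T$, $\mathcal K^{\rm emp}$ and $\Theta^{\rm emp}$ be the corresponding operator, cone and feasible set, defined with the same support $E$. The proofs are in Appendix A.2.

### 6.1 The whole feasible set

**Proposition 1 (cf. Metelli et al., 2023).** Let $\epsilon\le1$. After $O(dH^2(S+\log A)/\epsilon^2)$ queries, the sup-norm Hausdorff distance between $\Theta^{\rm emp}$ and $\Theta^{\rm inv}$ is at most $\epsilon$ with probability at least $3/4$.

By Theorem 1, one coordinate of the projection is more expensive by a factor $\widetilde\Omega(SA^2/\epsilon^2)$. The separation does not depend on using different norms for the two tasks. Taking accuracy $\epsilon/\sqrt d$ in Proposition 1 estimates the set in Euclidean Hausdorff distance, and this is still cheaper by a factor $\widetilde\Omega(A/\epsilon^2)$.

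### 6.2 Removing the box

**Proposition 2.** On an $R$-instance, let $c$ and $\tilde c$ be the projections of $\hat c$ onto $\mathcal K$ and $\mathcal K^{\rm emp}$, with $n$ queries per pair. Then
$$\mathbb E\|\tilde c-c\|^2\le10\,dH^2(1+R)^2/n.$$

Thus $O(d^2H^2(1+R)^2/\epsilon^2)$ queries suffice without the box. Junca and Leiva treat the box as a normalization, since costs can be rescaled. When it is active, however, it raises the exponent from two to four. Our hard priors have entries equal to $\pm1$, as does the prior in their Gridworld experiment.

### 6.3 Experts with small support

**Proposition 3.** Let $\epsilon\le d^{-1/2}$. With $O(d|E|^2H^2\epsilon^{-4}\log(2d))$ suitably allocated queries, the projection of $\hat c$ onto $\Theta^{\rm emp}$ is $\epsilon$-accurate.

This matches Theorem 2 with $R=\sqrt{kS}$. For experts that use at most $k$ actions per state and for small $\epsilon$, the complexity is therefore $\widetilde\Theta(k^2S^3AH^2/\epsilon^4)$. Even for a deterministic expert, the projection is harder than the feasible set by a factor $\widetilde\Omega(S/\epsilon^2)$.

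## 7 Conclusion

A prior makes the solution of IRL unique, but that solution can be much more sensitive to the dynamics than the feasible set is. The $\epsilon^{-4}$ rate for cost recovery implied by the analysis of Junca and Leiva is optimal. The best possible dependence on the remaining parameters is given, up to logarithms, by Theorem 1, and it improves as the regularization grows.

These are worst-case statements about identifying the cost vector, and the hard instance depends on $\epsilon$. They do not prevent one from finding, more cheaply, some cost with a nearly optimal objective value. Three questions remain open: the optimal number of expert samples, the complexity of (IO-AL) when $H$ is smaller than order $\log S$, and the best rate attainable by selection rules that smooth the box constraint.

## A Appendix: remaining proofs

### A.1 Convergence of Algorithm 1

Condition on $\tilde\mu$. Fix a triple $(c^*,u^*,x^*)$ satisfying (K1)–(K3), and put $v^*=u^*+\mathbf 1\in[0,2]^S$. Since $\epsilon^2\le2M$ and $W\ge MH$, we have $\kappa H\le1/32$.

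For $z\in\mathcal Z$, write $x=z^+-z^-$ and $w=z^++z^-$. Define
$$Q_v(s,a)=\mathbb E_{s'\sim P_{(s,a)}}\Delta_v(s,s')^2,\qquad \Psi(z,v)=\langle x,T^\top(v-v^*)\rangle+\kappa\langle w,Q_v\rangle.$$

**Lemma 4.** There is a $v\in[0,3]^S$ such that $\Psi(z,v)\le392\kappa W+2H\zeta$ for all $z\in\mathcal Z$.

*Proof.* If $MH\le\lambda$, take $v=v^*$. Then $Q_v\le4H^2$, so $\Psi\le16\kappa MH^2=16\kappa W$.

Otherwise $\lambda$ is finite and $W=H\lambda$. Put $f=(v^*)^2$, $\beta=8\kappa H\le1/4$ and $v=v^*+\beta f\in[0,3]^S$. For $y,y'\in[0,2]$,
$$y^2-\gamma y'^2=(y-\gamma y')(y+\gamma y')-\gamma(1-\gamma)y'^2,$$
$$(y-\gamma y')^2\le2y(y-\gamma y')-(y^2-\gamma y'^2).$$

The first relation gives $|\Delta_f|\le4|\Delta_{v^*}|+4$. Hence $|\Delta_v|\le2|\Delta_{v^*}|+1$ and $Q_v\le8Q_{v^*}+2$.

The second relation, together with $T^\top v^*\le c^*+\mathbf 1\le2$, gives $Q_{v^*}\le H\phi$, where $\phi=8\cdot\mathbf 1-T^\top f$. In particular $\phi\ge0$.

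Since $w\le x+2\lambda\tilde\mu$,
$$\Psi(z,v)\le\beta\langle x,T^\top f\rangle+\beta\langle x+2\lambda\tilde\mu,\phi\rangle+8\kappa M=8\beta\langle x,\mathbf 1\rangle+2\beta\lambda\langle\tilde\mu,\phi\rangle+8\kappa M.$$
We have $\langle\mu_E,T^\top f\rangle=\langle\nu_0,f\rangle\ge0$ and $\|T^\top f\|_\infty\le4H$. Therefore $\lambda\langle\tilde\mu,\phi\rangle\le8\lambda+4H\zeta$. Using $\langle x,\mathbf 1\rangle\le4M\le4\lambda$, we obtain
$$\Psi(z,v)\le48\beta\lambda+8\kappa\lambda+8\beta H\zeta\le392\kappa W+2H\zeta.\qquad∎$$

*Proof of Theorem 3.*

*Multiplier updates.* Let $\tilde x=\max\{x^*,-\lambda\tilde\mu\}$. Then $\|\tilde x-x^*\|_1\le\zeta$, and $\|\tilde x\|_1\le4M$ by Lemma 2. The positive and negative parts of $\tilde x$ therefore define a point $z\in\mathcal Z$.

We have $\eta\|g_t\|_\infty\le5\kappa H/2\le1$. The Pythagorean inequality for $B$, and the bound $\exp(y)\le1+y+y^2$ for $|y|\le1$, give
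$$B(z\|z_{t+1})-B(z\|z_t)\le\eta\langle g_t,\tilde x-x_t\rangle+\eta^2\langle w_t,g_t^2\rangle.$$
The Pythagorean inequality also gives $B(z\|z_1)\le4M\log(2d+1)$.

Given the past, $g_t$ has mean $\sigma_t=c_t+\mathbf 1-T^\top v_t$, and $\|\sigma_t\|_\infty\le5H$. The conditional mean of $g_t^2$ is at most $d(8+2Q_{v_t})$. Summing over $t$ and replacing $\tilde x$ by $x^*$,
$$\mathbb E\sum_t\big[\langle x_t-x^*,\sigma_t\rangle-\kappa\langle w_t,Q_{v_t}\rangle\big]\le\frac{8Md\log(2d+1)}\kappa+n(16\kappa M+5H\zeta). \tag{6}$$

*Value updates.* On $[0,3]^S$ we have $|\Delta_v|\le3H$. For $|y|\le3H$, the function $\psi(y)=\pm y+\kappa y^2$ satisfies $\psi''=2\kappa\ge\kappa(\psi')^2$. So each $\exp(-\kappa\ell_t)$ is concave.

For such losses on a convex body in $\mathbb R^S$, the rule in step 2 has regret at most $S(1+\log(n+1))/\kappa$ against every fixed point (Hazan et al., 2007, Theorem 7). Given the past, the mean of $4M(\ell_t(v_t)-\ell_t(v))$ is $\Psi(z_t,v_t)-\Psi(z_t,v)$. Taking $v$ from Lemma 4,
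$$\mathbb E\sum_t\Psi(z_t,v_t)\le\frac{4MS(1+\log(n+1))}\kappa+n(392\kappa W+2H\zeta). \tag{7}$$

*Combining the two.* Add (6) and (7). The terms in $Q_{v_t}$ cancel. Since $Tx^*=0$, the remaining summand on the left is
$$\langle x_t-x^*,c_t-T^\top u^*\rangle=\langle x_t-x^*,c_t-c^*\rangle+\langle x_t-x^*,c^*-T^\top u^*\rangle.$$
The first term is at least $2\|c_t-c^*\|^2$, by (1) and (K3). The second is at least $-3H\zeta$, by (K2), because $x_t$ is within $\ell_1$ distance $\zeta$ of $\mathcal X$ and $\|c^*-T^\top u^*\|_\infty\le3H$.

Apply Jensen's inequality, use $M\le W$, and average over $\tilde\mu$:
$$2\,\mathbb E\|\bar c-c^*\|^2\le\frac{4M\big[2d\log(2d+1)+S(1+\log(n+1))\big]}{\kappa n}+408\kappa W+10H\,\mathbb E\zeta.$$
The last two terms are each at most $\epsilon^2/6$. Since $N\ge d/4$, so is the first when $n=\lceil CN\log(2+N)\rceil$ for a large absolute constant $C$. Markov's inequality gives $\epsilon$-accuracy. ∎

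### A.2 Empirical models

*Proof of Proposition 1.* Put $\eta=H\max_i\|\tilde P_i-P_i\|_1$. Let $c=T^\top u+\sigma\in\Theta^{\rm inv}$, so that $\|u\|_\infty\le1$ by (2). Then $(\tilde T^\top u+\sigma)/(1+\eta)$ lies in $\Theta^{\rm emp}$ and is within $2\eta$ of $c$ in the sup norm. The same argument applies with the two sets exchanged.

With $n$ queries per pair, Hoeffding's inequality and a union bound over pairs and sign vectors give
$$\mathbb P(2\eta>\epsilon)\le d\,2^S\exp\big(-n\epsilon^2/(8H^2)\big).$$
This is at most $1/4$ for a suitable $n=O(H^2(S+\log A)/\epsilon^2)$. ∎

**Lemma 5.** If $x$ is fixed and $Tx=0$, there is a random vector $\delta$ supported on $E$ such that
$$\tilde T(x-\delta)=0,\qquad \mathbb E\|\delta\|^2\le SH^2\sum_ix_i^2/n_i.$$

*Proof.* Let $\mu^s$ be the occupancy measure of the expert's policy under $\tilde P$, started from $s$. It is a probability vector on $E$ with $\tilde T\mu^s=e^s$. Take $\delta=\sum_s(\tilde Tx)(s)\,\mu^s$. Then $\|\delta\|\le\|\tilde Tx\|_1\le\sqrt S\,\|\tilde Tx\|$.

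Moreover, $\tilde Tx=-\gamma H\sum_ix_i(\tilde P_i-P_i)$ is a sum of independent centered vectors, and $\mathbb E\|\tilde P_i-P_i\|^2\le1/n_i$. ∎

*Proof of Proposition 2.* Without the box, Lemma 1 holds with $\operatorname{clip}$ replaced by the identity. So $c=T^\top u+\sigma$ has multiplier $x=2(c-\hat c)$. Here $\|x\|\le2R$, and $\|u\|_\infty\le1+R$ by (2).

Put $c'=\tilde T^\top u+\sigma$ and take $\delta$ from Lemma 5. The triple $(c',u,x-\delta)$ satisfies the optimality conditions under $\tilde P$ for the prior $c'-(x-\delta)/2$. The Lipschitz property gives $\|\tilde c-c'\|\le\|c'-c\|+\|\delta\|/2$. Therefore
$$\mathbb E\|\tilde c-c\|^2\le8\,\mathbb E\|c'-c\|^2+\tfrac12\mathbb E\|\delta\|^2\le\frac{8dH^2(1+R)^2+2SH^2R^2}n.\qquad∎$$

*Proof of Proposition 3.* Write $L=|E|$. Let $(c,u,x)$ satisfy (K1)–(K3). Put $g=c-\hat c$ and $\omega=x-2g$, and let $\omega^\pm$ be the positive and negative parts of $\omega$.

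*The multiplier.* Outside $E$ we have $x_i\ge0$, so $0\le g_i\le c_i+1$ and $\omega_i\ge0$. On $E$ we have $-g_i(c_i+1)\le1-c_i^2\le1$. Also $\langle x,c+\mathbf 1\rangle\le0$ and $\langle\omega,c+\mathbf 1\rangle=2\|\omega^+\|_1$. Together these give $\|\omega^+\|_1+\sum_{i\notin E}g_i^2\le L$. With (3), we obtain
$$\|\omega^+\|_1\le L,\qquad\|g\|^2\le5L,\qquad\|\omega^-\|_1\le5\sqrt{dL}, \tag{8}$$
and $\omega^-$ is supported on $E$.

*Sampling.* Put $\eta=\epsilon^2/(100L)$ and $\eta'=\eta\sqrt{L/d}$. Let $\eta_i=\eta'$ on $E$ and $\eta_i=\eta$ elsewhere. Take $n_i=\lceil2H^2\log(16d)/\eta_i^2\rceil$, which gives the stated total.

Let $\xi=(\tilde T-T)^\top u$. By Hoeffding's inequality, $|\xi_i|\le\eta_i$ for all $i$ with probability at least $7/8$. By (8), $\sum_ix_i^2\eta_i^2\le(11\eta L)^2$. Lemma 5 and Markov's inequality then give $\|\delta\|^2\le968\,S\eta^2L^2$ with probability at least $7/8$. Assume that both events hold.

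*A feasible point near $c$.* Define
$$c''=(1-\eta)(c+\mathbf 1+\xi+\eta'\mathbf 1)-\mathbf 1,\qquad c'=\max\{c'',-\mathbf 1\}.$$
The cone $\mathcal K^{\rm emp}$ contains $c+\xi$ and all constant vectors, so it contains $c''$. We have $c''\le1$ everywhere and $c''\ge-1$ on $E$. Hence $c'\in\Theta^{\rm emp}$ and $\|c'-c\|_\infty\le4\eta$.

On the support of $\omega^-$ we have $c_i=-1$ and $c_i'-c_i\le2\eta'$. By (8),
$$-\langle\omega,c'-c\rangle\le14\eta L.$$
If $c_i'\ne c_i''$, then $i\notin E$ and $c_i+1<\eta$. In that case $x_i=2g_i\le2\eta$ and $c_i'-c_i''\le\eta$. Since $\langle x-\delta,c''\rangle=(1-\eta)\langle x,c-T^\top u\rangle\le0$, we get
$$\langle x-\delta,c'\rangle\le2d\eta^2.$$

*The projection.* Let $\tilde c$ be the projection of $\hat c$ onto $\Theta^{\rm emp}$. Since $\tilde c\in\mathcal K^{\rm emp}$, we have $\langle x-\delta,\tilde c\rangle\ge0$. Since $\tilde c\in\mathbb B$, we have $\langle\omega,\tilde c-c\rangle\le0$. Expanding $\|\tilde c-\hat c\|^2\le\|c'-\hat c\|^2$ around $c$ gives
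$$\begin{aligned}\|\tilde c-c\|^2&\le\|c'-c\|^2+\langle x,c'-\tilde c\rangle-\langle\omega,c'-c\rangle\\&\le18d\eta^2+14\eta L+\|\delta\|\,\|c'-\tilde c\|.\end{aligned}$$
The last term is at most $\|\delta\|^2+\frac12\|c'-c\|^2+\frac12\|\tilde c-c\|^2$. Therefore
$$\|\tilde c-c\|^2\le52d\eta^2+28\eta L+2\|\delta\|^2\le\epsilon^2,$$
where the final step uses $S\epsilon^2\le d\epsilon^2\le1$. ∎
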